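# COEFFICIENTWISE ORACLE INEQUALITIES AND EXACT MINIMAX RISKS FOR I.I.D. DIFFUSIONS WITH SPACE-TIME DEPENDENT DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent paths of a diffusion with drift $\sum_{k=1}^K\alpha_k(t)g_k(x)$, where the $g_k$ are known. Comte and Genon-Catalot proved an oracle inequality for the vector $(\alpha_k)$, whose rate is that of the roughest coefficient, and asked whether each $\alpha_j$ can be estimated at its own rate. Under weaker assumptions than theirs, we prove an oracle inequality for each coefficient, with leading constant one and remainder $O(1/N)$. For distinct Sobolev regularities, we obtain the exact asymptotic minimax constant. We then drop the invertibility of the design, which excludes fixed starting points, and find the minimax rate of each coefficient for every vector of Hölder regularities, logarithms included. The coefficient $\alpha_j$ keeps its own rate for all regularities if and only if no linear combination of the $g_k$ involving $g_j$ vanishes to second order at the initial condition.

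**Keywords and phrases:** Adaptive estimation. Degenerate design. Inhomogeneous diffusions. Minimax rates. Pinsker constant. Sharp oracle inequality.

## 1. Introduction

Let $X_1,\dots,X_N$ be continuously observed on $[0,1]$ and solve

$$dX_i(t)=\mathbf a(t)^T\mathbf g(X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad X_i(0)=\eta_i. \tag{1}$$

The $W_i$ are independent Brownian motions, and the $\eta_i$ are i.i.d. and independent of them. The vector $\mathbf g=(g_1,\dots,g_K)^T$ is known. Our goal is to estimate each entry of $\mathbf a=(\alpha_1,\dots,\alpha_K)^T$ when $N$ is large. Any other fixed horizon reduces to $[0,1]$ by a change of time.

Sieve estimators for such models go back to Nguyen and Pham (1982) and McKeague (1986). For other work on independent paths, see Comte and Genon-Catalot (2020), Della Maestra and Hoffmann (2022) and Huang (2026). The closest work is Comte and Genon-Catalot (2023), called [CG] below. Put

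$$S(t)=\mathbb E[\mathbf g\mathbf g^T(X_1(t))],\qquad S_N(t)=\frac1N\sum_{i=1}^N\mathbf g\mathbf g^T(X_i(t)),$$

and $\|\mathbf h\|_S^2=\int_0^1\mathbf h^TS\mathbf h$, $\|\mathbf h\|_N^2=\int_0^1\mathbf h^TS_N\mathbf h$. Theorem 3 of [CG] states that a penalized least squares estimator on product spaces $S_{\mathbf m}$, of dimension $|\mathbf m|=m_1+\dots+m_K$, satisfies

$$\mathbb E\|\widetilde{\mathbf a}-\mathbf a\|_N^2\le 4\inf_{|\mathbf m|\le N}\Big\{\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf a\|_S^2+\|\sigma\|_\infty^2\frac{|\mathbf m|}N\Big\}+\frac CN. \tag{2}$$

It requires a known and bounded $\sigma$, a sup-norm condition on the basis, and invertibility of $S(t)$ and $S_N(t)$ for all $t$. The resulting rate is that of the least regular coefficient, and Section 5 of [CG] asks for estimators that attain each individual rate. Moreover, for $K\ge2$, invertibility fails at $t=0$ whenever the paths start from a fixed point.

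We improve on (2) in three ways.

* Theorem 1 is an oracle inequality for each $\alpha_j$ separately, with leading constant $1$ and the exact variance term. The basis is arbitrary, $\sigma$ may be unknown and unbounded, and the other coefficients need only be continuous. This answers the question of [CG] in their setting.
* Theorem 2 gives the exact minimax constant. Rougher coefficients cost as much as completely unknown ones, and smoother coefficients cost nothing.
* Theorem 3 allows a singular $S(0)$ and gives the minimax rate of each $\alpha_j$. This rate can depend on the regularity of the other coefficients. With a fixed starting point and $K\ge3$, at least one coefficient fails to have its own rate for some regularities.

Several ingredients come from other problems. Inverting the design at each time is the idea of Aalen (1980) for counting processes, with weights in Huffer and McKeague (1991). Our selection rule is a form of $Q$-aggregation (Dai *et al.* (2012)). Bellec and Yang (2019) proved that it has constant regret for ordered smoothers in Gaussian white noise. We follow their basic inequality and slicing, and replace Gaussian concentration by moment bounds for martingales with random, unbounded variance.

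Unequal regularities are studied in regression by Fan and Zhang (1999), who use two-step estimators, and by Horowitz *et al.* (2006) and van de Geer and Muro (2014). The constant of Pinsker (1980) was extended to heteroscedastic regression by Efromovich and Pinsker (1996) and to ergodic diffusions by Dalalyan (2005). Our lower bound for it uses the van Trees method of Belitser and Levit (1995).

For a single regression function and a vanishing design density, an elbow in the $\mathbb L^2$ rate was found by Antoniadis *et al.* (2014); see Gaïffas (2005) for pointwise adaptation. The scalar rates in Section 4 are of this kind. What is new there is the way the initial law and the $K$ regularities combine to select them.

Section 2 contains the assumptions. Section 3 treats invertible designs and Section 4 degenerate ones. Section 5 lists open points, Section 6 contains the proofs, and the Appendix states the classical tools.

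## 2. Notation, assumptions and preliminary results

**Notation.** We write $|\cdot|$ for Euclidean, operator and $\ell^2$ norms, $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The canonical basis of $\mathbb R^K$ is $(\mathbf e_k)$, and $u^{(k)}$ is the $k$-th entry of $\mathbf u$. We set $X=X_1$ and $\eta=\eta_1$, and take $N\ge8$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

### 2.1. Assumptions

The first assumption holds throughout. It is [H1]–[H2] of [CG].

**[A1]** The $g_k$ are Lipschitz, the $\alpha_k$ are continuous, $\sigma$ is $C^1$ with $|\sigma(t,x)|\le C(1+|x|)$, and $\eta$ has all moments.

The others are imposed only where stated.

**[A2]** $S(t)$ is invertible for every $t\in[0,1]$.

**[A3]** $\inf_{t,x}\sigma^2(t,x)>0$.

**[A4]** For some integer $\bar\nu\ge0$, $\mathbf g$ is $C^{\bar\nu}$ with derivatives of polynomial growth, and every $\mathbf u\ne0$ satisfies

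$$\nu(\mathbf u):=\min\{s\ge0:\ \mathbb P(\mathbf u^T\mathbf g^{(s)}(\eta)\ne0)>0\}\le\bar\nu .$$

If $\eta=x_0$, then $\nu(\mathbf u)$ is the order of the zero of $\mathbf u^T\mathbf g$ at $x_0$. With $\bar\nu=0$, [A4] says that $S(0)$ is invertible.

The Cauchy–Schwarz, Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give, for all $p$ and uniformly in $\|\mathbf a\|\le L$,

$$\big\|\sup_t|X(t)|\big\|_p\le C,\qquad \|X(t)-\eta\|_p\le C\sqrt t. \tag{3}$$

Under [A3], let $\mathcal I_{\mathbf a}(t)=\mathbb E_{\mathbf a}[\sigma^{-2}(t,X(t))\,\mathbf g\mathbf g^T(X(t))]$. By Girsanov's theorem, the Kullback divergence between two laws of the sample is

$$\mathrm{KL}(\mathbb P_{\mathbf a},\mathbb P_{\mathbf a'})=\frac N2\int_0^1(\mathbf a-\mathbf a')^T\mathcal I_{\mathbf a}(\mathbf a-\mathbf a'). \tag{4}$$

### 2.2. A basis fitted to the initial law

Under [A4], choose $\mathbf u_k$ maximizing $\nu$ on $\mathbf e_k+\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{k-1})$. Set

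$$\nu_k=\nu(\mathbf u_k),\qquad \mathbf F_i(t)=\big(t^{-\nu_k/2}\,\mathbf u_k^T\mathbf g(X_i(t))\big)_{1\le k\le K},\qquad \mathbf F=\mathbf F_1 .$$

**Proposition 1.** *Assume [A3]–[A4], and fix $L$, $p$ and $\mathbf u\ne0$. Uniformly in $t\in(0,1]$ and $\|\mathbf a\|\le L$,*

$$\|\mathbf u^T\mathbf g(X(t))\|_p\le Ct^{\nu(\mathbf u)/2},\qquad \mathbb E_{\mathbf a}[\mathbf F(t)\mathbf F(t)^T]\ge c\,\mathrm{Id}.$$

In particular, suppose that [A3] holds and $S(0)$ is invertible. Then $S(t)\ge c\,\mathrm{Id}$ uniformly in $t$ and $\|\mathbf a\|\le L$. The same holds for $\mathcal I_{\mathbf a}(t)$, because $(\mathbf x^TS\mathbf x)^2\le \mathbf x^T\mathcal I_{\mathbf a}\mathbf x\cdot\mathbb E[\sigma^2(\mathbf x^T\mathbf g)^2]$.

## 3. Definition and study of individual estimators

### 3.1. Isolating one coefficient

Fix $j$. Take the weight $w=1$ or, under [A3], $w=\sigma^{-2}$. With all functions evaluated at $(t,X_i(t))$, put

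$$G_N(t)=\frac1N\sum_i w\,\mathbf g\mathbf g^T,\qquad H_N(t)=\frac1N\sum_i w^2\sigma^2\mathbf g\mathbf g^T,$$

and let $G,H$ be their expectations. Let $\chi_N(t)$ be the indicator of $\{G_N(t)\ge N^{-1}\mathrm{Id}\}$. Define

$$\mathbf q_N=\chi_NG_N^{-1}\mathbf e_j,\quad \mathbf q=G^{-1}\mathbf e_j,\quad v_N=\mathbf q_N^TH_N\mathbf q_N,\quad v=\mathbf q^TH\mathbf q,$$

with $\mathbf q_N=0$ when $\chi_N=0$. The observable process

$$Z(t)=\frac1N\sum_i\int_0^tw(s,X_i(s))\,\mathbf q_N(s)^T\mathbf g(X_i(s))\,dX_i(s)$$

satisfies

$$dZ=\chi_N\alpha_j\,dt+dM,\qquad d\langle M\rangle=N^{-1}v_N\,dt, \tag{5}$$

where $M$ is a continuous martingale. The other coefficients do not appear in this drift.

### 3.2. Data-driven estimator and oracle inequality

Let $(\varphi_l)_{l\ge1}$ be any orthonormal basis of $\mathbb L^2([0,1])$, and let $\Pi_m$ be the projection on its first $m$ elements. Put

$$y_l=\int_0^1\varphi_l\,dZ,\qquad \widehat s_l=\int_0^1\varphi_l^2\,d\langle Z\rangle .$$

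For $\delta\in(0,1/2]$, let $\widehat\lambda$ minimize the convex criterion

$$\mathrm{Cr}(\lambda)=\sum_{l\le N}\big[(1-\lambda_l)^2y_l^2+2\lambda_l\widehat s_l+\delta\lambda_l(1-\lambda_l)y_l^2\big] \tag{6}$$

on $\Lambda=\{1\ge\lambda_1\ge\dots\ge\lambda_N\ge0\}$. The estimator is $\widehat\alpha_j=\sum_{l\le N}\widehat\lambda_ly_l\varphi_l$. With $w=1$ and $\delta=1/2$, it uses neither $\sigma$ nor any constant to be calibrated.

**Theorem 1.** *Assume [A1]–[A2]. Then $v$ is bounded and*

$$\mathbb E\|\widehat\alpha_j-\alpha_j\|^2\le\min_{0\le m\le N}\Big\{\|\alpha_j-\Pi_m\alpha_j\|^2+\frac1N\sum_{l\le m}\int_0^1\varphi_l^2v\Big\}+\frac C{\delta N}. \tag{7}$$

*The constant $C$ depends neither on $\delta$ nor on the basis. It depends on $\mathbf a$ only through upper bounds on $\|\mathbf a\|$ and $\sup_t|G(t)^{-1}|$.*

Thus, if $\|\alpha_j-\Pi_m\alpha_j\|^2=O(m^{-2\beta_j})$, the risk is $O(N^{-2\beta_j/(2\beta_j+1)})$ whatever the other coefficients are. We also recover (2), with a model-dependent factor, under [A1]–[A2] alone.

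**Corollary 1.** *Assume [A1]–[A2]. Take $w=1$, $\delta=1/2$, $\widehat{\mathbf a}=(\widehat\alpha_j)_{j\le K}$ and $S_{\mathbf m}=\prod_k\mathrm{span}(\varphi_l,\,l\le m_k)$. Then*

$$\mathbb E\|\widehat{\mathbf a}-\mathbf a\|_N^2+\mathbb E\|\widehat{\mathbf a}-\mathbf a\|_S^2\le C\min_{|\mathbf m|\le N}\Big\{\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf a\|_S^2+\frac{|\mathbf m|+1}N\Big\}.$$

### 3.3. The exact minimax constant

Take $\varphi_1=1$ and $\varphi_l(t)=\sqrt2\cos(\pi(l-1)t)$ for $l\ge2$. Put $|f|_\beta^2=\sum_ll^{2\beta}\langle f,\varphi_l\rangle^2$. For a vector $\mathbf a^0$ of cosine polynomials, $\beta_k\ge0$ and $R_k>0$, let

$$\mathcal W=\{\mathbf a\text{ continuous}:\ |\alpha_k-\alpha_k^0|_{\beta_k}^2\le R_k,\ 1\le k\le K\}.$$

Let $J=\{k:\beta_k\le\beta_j\}$, let $\mathcal I_{\mathbf a}^J$ be the submatrix of $\mathcal I_{\mathbf a}$ with indices in $J$, and set

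$$V(\mathbf a)=\int_0^1\big[(\mathcal I^J_{\mathbf a}(t))^{-1}\big]_{jj}\,dt,\qquad 
\mathsf C(\beta,R)=\big((2\beta+1)R\big)^{\frac1{2\beta+1}}\Big(\frac\beta{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}}.$$

Build $\mathbf q_N$, $Z$ and $\widehat s_l$ from $\mathbf g_J=(g_k)_{k\in J}$ alone, with $w=\sigma^{-2}$. For $k\notin J$, let $\widehat\alpha_k$ be as in Corollary 1 and put $p_{N,k}=N^{-1}\sum_i\sigma^{-2}\,\mathbf q_N^T\mathbf g_J\,g_k$. Define $\widehat\alpha_j^J$ by (6), with $\delta=1/\log N$ and

$$y_l=\int_0^1\varphi_l\Big(dZ-\sum_{k\notin J}p_{N,k}\widehat\alpha_k\,dt\Big).$$

This estimator depends on $\mathcal W$ only through the set $J$.

**Theorem 2.** *Assume [A1], [A3] and that $S(0)$ is invertible. Let $\beta_j>0$ and $\beta_k\ne\beta_j$ for $k\ne j$. For an estimator $T$, put*

$$\mathcal R_N(T)=\sup_{\mathbf a\in\mathcal W}\Big(\frac N{V(\mathbf a)}\Big)^{\frac{2\beta_j}{2\beta_j+1}}\mathbb E_{\mathbf a}\|T-\alpha_j\|^2.$$

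*Then*

$$\lim_{N\to\infty}\inf_T\mathcal R_N(T)=\lim_{N\to\infty}\mathcal R_N(\widehat\alpha_j^J)=\mathsf C(\beta_j,R_j).$$

The choice $\beta_k=0$ for all $k\ne j$ is allowed. Hence a single estimator is efficient for all $(\beta_j,R_j,\mathbf a^0)$ when no regularity is imposed on the other coefficients.

## 4. Minimax rates with a degenerate initial condition

In this section [A2] is replaced by [A3]–[A4]. The function $\sigma$ and the law of $\eta$ are known.

Let $\Sigma(\beta,L)$ be the ball of radius $L$ for the Hölder norm $\max_{s\le b}\|f^{(s)}\|_\infty+[f^{(b)}]_{\beta-b}$, where $b=\lceil\beta\rceil-1$. For $\boldsymbol\beta\in(0,\infty)^K$, set $\Sigma_{\boldsymbol\beta}=\prod_k\Sigma(\beta_k,L)$ and

$$\beta(\mathbf u)=\max\{\beta_k:u^{(k)}\ne0\},\qquad \nu_j^*=\max\{\nu(\mathbf u):u^{(j)}\ne0\}.$$

Define

$$\psi_N(\beta,\nu)=\begin{cases}N^{-2\beta/(2\beta+1)}&\text{if }2\beta(\nu-1)<1,\\ N^{-2\beta/(2\beta+1)}\log N&\text{if }2\beta(\nu-1)=1,\\ N^{-(2\beta+1)/(2\beta+1+\nu)}&\text{if }2\beta(\nu-1)>1.\end{cases}$$

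Let $\widetilde\psi_N$ be the same quantity, with $N$ replaced by $N/\log N$ in the third case only.

### 4.1. Construction of the estimator

Write $\mathbf a(t)=\sum_kb_k(t)\mathbf u_k$, so that the drift of $X_i$ is $\sum_kt^{\nu_k/2}b_k(t)F_i^{(k)}(t)$. By Proposition 1, we can fix $c_0,C_0>0$ such that $\mathbb E[\mathbf F\mathbf F^T]\ge2c_0\mathrm{Id}$ and $\mathbb E[\sigma^2|\mathbf F|^2]\le C_0/2$ for all $t\in(0,1]$ and $\|\mathbf a\|\le\sqrt KL$.

Let $\Gamma_N=N^{-1}\sum_i\mathbf F_i\mathbf F_i^T$, and let $\chi(t)$ be the indicator of $\{\Gamma_N\ge c_0\mathrm{Id},\ N^{-1}\sum_i\sigma^2|\mathbf F_i|^2\le C_0\}$. For $t>0$, put

$$dZ_k=t^{-\nu_k/2}\chi\,\mathbf e_k^T\Gamma_N^{-1}\frac1N\sum_i\mathbf F_i\,dX_i .$$

Then

$$dZ_k=\chi b_k\,dt+dM_k,\qquad d\langle M_k\rangle\le C_0c_0^{-2}N^{-1}t^{-\nu_k}dt. \tag{8}$$

Fix an integer $d\ge1$ and let $\Delta_n=(2^{-n-1},2^{-n}]$ for $n\ge0$. Let $\varphi_{n,l}$, $l\ge1$, be the orthonormal polynomial of degree $l-1$ on $\Delta_n$. Let $P_nf$ be the polynomial of degree less than $d$ closest to $f$ in $\mathbb L^2(\Delta_n)$, with $P_{-1}=0$ and $\Delta_{-1}=\emptyset$.

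By scaling, the operators $T_nf=(f-P_{n-1}f)|_{\Delta_n}$, from $\mathbb L^2(\Delta_n\cup\Delta_{n-1})$ to $\mathbb L^2(\Delta_n)$, have norms bounded by a constant $\kappa_d$. Put

$$e_{n,l}=\varphi_{n,l}\mathbf 1_{(0,2^{-n}]}\ \text{ if }l\le d,\qquad e_{n,l}=\varphi_{n,l}\mathbf 1_{\Delta_n}\ \text{ if }l>d.$$

The low degrees are thus extrapolated towards $0$, where the noise in (8) may explode.

For a given $k$, with $\nu=\nu_k$, set

$$y_{n,l}=\int T_n^*\varphi_{n,l}\,dZ_k,\qquad \epsilon_n^2=\frac{\kappa_d^2C_0\,2^{(n+1)\nu}}{c_0^2N},\qquad \mathrm{pen}_n(m)=32\epsilon_n^2\big(m+(\nu+1)n\big)\mathbf 1_{m\ge1}.$$

Let $\widehat m_n$ minimize $\mathrm{pen}_n(m)-\sum_{l\le m}y_{n,l}^2$ over $0\le m\le N$. Define

$$\check b_k=\sum_{n\le\log_2N}\ \sum_{l\le\widehat m_n}y_{n,l}e_{n,l},\qquad \check{\mathbf a}=\sum_k\check b_k\mathbf u_k .$$

This estimator depends on $L$, $d$ and the numbering of the coefficients, but not on $\boldsymbol\beta$.

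### 4.2. Risk bounds

**Theorem 3.** *Assume [A1], [A3] and [A4].*

*(i) For every $\boldsymbol\beta\in(0,\infty)^K$, $L>0$ and $j$,*

$$\inf_T\sup_{\mathbf a\in\Sigma_{\boldsymbol\beta}}\mathbb E_{\mathbf a}\|T-\alpha_j\|^2\ \asymp\ \max_{\mathbf u:\,u^{(j)}\ne0}\psi_N\big(\beta(\mathbf u),\nu(\mathbf u)\big). \tag{9}$$

*If $\beta_1\le\dots\le\beta_K$, the maximum may be restricted to $\mathbf u\in\{\mathbf u_1,\dots,\mathbf u_K\}$.*

*(ii) If $\beta_1\le\dots\le\beta_K\le d$, the maximal risk of $\check\alpha_j$ is at most $C$ times the right side of (9) with $\widetilde\psi_N$ in place of $\psi_N$.*

*(iii) Number the coefficients so that $j=K$. If $\alpha_j\in\Sigma(\beta_j,L)$ with $\beta_j\le d$, and the other coefficients are bounded by $L$, then $\mathbb E\|\check\alpha_j-\alpha_j\|^2\le C\widetilde\psi_N(\beta_j,\nu_j^*)$.*

*(iv) For any numbering, if $\beta=\min_k\beta_k\le d$, then $\sup_{\Sigma_{\boldsymbol\beta}}\mathbb E\|\check{\mathbf a}-\mathbf a\|_S^2\le CN^{-2\beta/(2\beta+1)}$.*

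Part (iv) extends the adaptive rate of [CG], in their deterministic norm, to singular designs. Parts (i) and (iii) settle their question for such designs.

**Corollary 2.** *Under the same assumptions, the minimax rate of $\alpha_j$ is $N^{-2\beta_j/(2\beta_j+1)}$ for all $\boldsymbol\beta$ if and only if $\nu_j^*\le1$. In that case it is attained adaptively for $\beta_j\le d$. If $\eta$ is deterministic and $K\ge3$, then $\nu_j^*\ge2$ for some $j$.*

**Proof of Corollary 2.** If $u^{(j)}\ne0$, then $\beta(\mathbf u)\ge\beta_j$, with equality for $\mathbf u=\mathbf e_j$. When $\nu_j^*\le1$, only the first case of $\psi_N$ occurs in (9), and (iii) gives adaptation. When $\nu_j^*\ge2$, take all $\beta_k=1$. The risk is then at least $cN^{-3/5}$, which is of larger order than $N^{-2/3}$.

For deterministic $\eta$, the $\nu_k$ are distinct. Indeed, if $\nu_k=\nu_{k'}$ with $k'<k$, subtracting a multiple of $\mathbf u_{k'}$ from $\mathbf u_k$ would increase its order. So some $\nu_k$ is at least $K-1$. □

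Neither the logarithm nor the knowledge of the ordering can be removed from (ii) in general.

**Proposition 2.** *Assume [A1], [A3] and [A4]. Let $u^{(j)}\ne0$, $\beta>0$, $\varepsilon>0$ and $\gamma=(2\beta+1)/(2\beta+1+\nu(\mathbf u))$. There are functions $f_N$, with all entries of $\mathbf uf_N$ in $\Sigma(\beta,L)$, having the following property. Let $(\mathbf a^0,\mathbf a^1)$ be either of the pairs*

$$(0,\ \mathbf uf_N),\qquad \big((u^{(j)}\mathbf e_j-\mathbf u)f_N,\ u^{(j)}\mathbf e_jf_N\big).$$

*For large $N$, every estimator with $\mathbb E_{\mathbf a^0}\|T-\alpha^0_j\|^2\le N^{-\gamma-\varepsilon}$ satisfies $\mathbb E_{\mathbf a^1}\|T-\alpha^1_j\|^2\ge c(\log N/N)^\gamma$.*

Suppose that $2\beta(\nu_j^*-1)>1$ and $\beta'>\beta$. By the first pair, an estimator that is minimax up to logarithms on $\Sigma_{(\beta',\dots,\beta')}$ has maximal risk at least $c\widetilde\psi_N(\beta,\nu_j^*)$ on $\Sigma_{(\beta,\dots,\beta)}$. The second pair is used in Example 2.

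### 4.3. Discussion of the rates on examples

**Example 1.** Let $\eta=x_0$ and $\beta_1\le\dots\le\beta_K$. Suppose that every subfamily of $(g_k)$ has a nonzero Wronskian at $x_0$. A vector with $p$ nonzero entries then has order at most $p-1$, while solving $k-1$ linear equations gives $\nu_k\ge k-1$. So $\nu_k=k-1$ and the first $k$ entries of $\mathbf u_k$ are nonzero. The minimax rate of $\alpha_j$ is

$$\max_{k\ge j}\psi_N(\beta_k,k-1).$$

For instance, take $\mathbf g=(1,\cos,\sin)^T$, $x_0=\pi/4$ and $\beta_1=\beta_2=2\le\beta_3$. Then $\alpha_1$ has its own rate $N^{-4/5}$ exactly when $\beta_3\ge7/2$. For $\beta_3=2$, its rate is $N^{-5/7}$.

**Example 2.** The simulations of [CG] use the pairs $(1,x)$ and $(x,x/(1+x^2))$. Let $\eta=x_0$. For the first pair, and for the second when $x_0\ne0$, we have $\nu_j^*\le1$, so both coefficients keep their own rates.

For the second pair with $x_0=0$, the order is $3$ in the direction $(1,-1)$ and $1$ in all others. The minimax rate of $\alpha_1$ is then $N^{-5/8}$ on both $\Sigma_{(2,1)}$ and $\Sigma_{(1,2)}$. Yet by Proposition 2, an estimator with this rate on $\Sigma_{(2,1)}$ has maximal risk at least $cN^{-1/2}$ on $\Sigma_{(1,2)}$. Not knowing which coefficient is smoother costs a power of $N$.

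## 5. Concluding remarks

With an invertible design, each coefficient can be estimated adaptively at its own rate, and the other coefficients affect only the constant. With a degenerate initial condition, they can change the rate and prevent adaptation.

Three points remain open. Theorem 2 does not cover ties $\beta_k=\beta_j$, and its estimator uses the set $J$. Section 4 gives rates but no constants, and its estimator uses the radius $L$. Finally, we have not treated discrete observations.

## 6. Proofs

### 6.1. Proof of Proposition 1

Let $f=\mathbf u^T\mathbf g$ and $\nu=\nu(\mathbf u)$. The derivatives of $f$ of order less than $\nu$ vanish at $\eta$ almost surely. Hence

$$f(X(t))=f^{(\nu)}(\eta')\,(X(t)-\eta)^\nu/\nu! \tag{10}$$

for some $\eta'$ between $\eta$ and $X(t)$. With (3), this gives the first bound. In particular, all moments of $\mathbf F(t)$ are bounded.

*The case $\mathbf a=0$, $t\to0$.* We have $t^{-1/2}(X(t)-\eta-\sigma(0,\eta)W_1(t))\to0$ in $\mathbb L^2(\mathbb P)$. By (10) and uniform integrability, $\mathbb E_0[\mathbf F\mathbf F^T]$ tends to the Gram matrix of the variables

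$$\mathbf u_k^T\mathbf g^{(\nu_k)}(\eta)\,(\sigma(0,\eta)\zeta)^{\nu_k}/\nu_k!,$$

where $\zeta$ is standard normal and independent of $\eta$.

Suppose that a combination of these variables, with coefficients $x_k$, vanishes almost surely. It is a polynomial in $\zeta$, so for each $s$ the vector $\mathbf z=\sum_{k:\nu_k=s}x_k\mathbf u_k$ is zero or has order greater than $s$. If $k$ is the largest index in this sum with $x_k\ne0$, then $\mathbf z/x_k$ contradicts the maximality of $\nu_k$. Thus all $x_k$ vanish, and the limit matrix is positive definite.

*The case $\mathbf a=0$, $t>0$.* Suppose that $\mathbf z^T\mathbf g(X(t))=0$ almost surely. By Girsanov's theorem, this remains true for the diffusion with drift $-n(x-y)$, for any $y\in\mathbb R$. For that diffusion and large $n$, Itô's formula gives

$$\mathbb E(X(t)-y)^2\le e^{-(2n-C)t}\,\mathbb E(\eta-y)^2+\frac{C}{2n-C},$$

which tends to $0$ as $n\to\infty$. So $\mathbf z^T\mathbf g\equiv0$, and $\mathbf z=0$ by [A4]. By continuity in $t$, there is $c_1>0$ such that $\mathbb E_0[\mathbf F\mathbf F^T]\ge c_1\mathrm{Id}$ on $(0,1]$.

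*General $\mathbf a$.* For $|\mathbf x|=1$, let $A=\{(\mathbf x^T\mathbf F(t))^2\ge c_1/2\}$. The Paley–Zygmund inequality gives $\mathbb P_0(A)\ge c$. For one path, (4) gives $\mathrm{KL}(\mathbb P_0,\mathbb P_{\mathbf a})\le CL^2$. By (20), $\mathbb P_{\mathbf a}(A)$ is therefore bounded below, uniformly in $\mathbf x$, $t$ and $\mathbf a$. □

### 6.2. Two useful lemmas

Write $Y=O_*(x_N)$ if $\sup_t\|Y(t)\|_p\le C_px_N$ for every $p$.

**Lemma 1.** *Suppose that $\sup_t|G(t)^{-1}|<\infty$. Then $1-\chi_N=O_*(N^{-s})$ for all $s$, $\mathbf q_N-\mathbf q=O_*(N^{-1/2})$, and $\sup_t|\mathbb Ev_N-v|\le C/N$. Moreover, $\underline v=\frac14v\mathbf 1_{v\ge N^{-1/2}}$ satisfies, for a constant $B$ and all $t$,*

$$0\le\underline v\le B,\qquad \|v_N\|_4\le B(\underline v+N^{-1/2}),\qquad \mathbb E(\underline v-v_N)_+\le B/N. \tag{11}$$

**Proof.** By (3) and the Marcinkiewicz–Zygmund inequality, $G_N-G$ and $H_N-H$ are $O_*(N^{-1/2})$. So for each $t$, outside an event of probability $O(N^{-s})$ for every $s$, we have $\chi_N=1$ and $|\mathbf q_N|\le C$. Since $|\mathbf q_N|\le N$ always, $\mathbf q_N=O_*(1)$.

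The identity

$$G(\mathbf q_N-\mathbf q)=-(G_N-G)\mathbf q_N-(1-\chi_N)\mathbf e_j$$

gives first $\mathbf q_N-\mathbf q=O_*(N^{-1/2})$, and then $\mathbf q_N-\mathbf q=-G^{-1}(G_N-G)\mathbf q+O_*(N^{-1})$. Hence $v_N-v$ is the sum of a centred $O_*(N^{-1/2})$ term and an $O_*(N^{-1})$ term. This proves everything except the last bound in (11).

For that bound, we may assume $v=v(t)\ge N^{-1/2}$. Put $Y_i=w\sigma\,\mathbf q^T\mathbf g$, evaluated at $(t,X_i(t))$. Then $\mathbb EY_i^2=v$ and $\mathbb EY_i^4\le(v\,\mathbb EY_i^6)^{1/2}\le C\sqrt v$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P\Big(\frac1N\sum_iY_i^2<\frac{9v}{16}\Big)\le\exp\Big(-\frac{cNv^2}{\mathbb EY_1^4}\Big)\le e^{-cN^{1/4}}.$$

Also $\sqrt{v_N}\ge(N^{-1}\sum_iY_i^2)^{1/2}-|H_N^{1/2}(\mathbf q_N-\mathbf q)|$. The last term is $O_*(N^{-1/2})$, so it exceeds $\sqrt v/4\ge N^{-1/4}/4$ with probability $O(1/N)$. Therefore $\mathbb P(v_N<v/4)\le C/N$. □

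**Lemma 2.** *Let $M$ be a continuous martingale with $d\langle M\rangle=N^{-1}v_Ndt$, where (11) holds for a deterministic $\underline v$. Let $\theta\in\ell^2$, $\xi_l=\int\varphi_ldM$, $\widehat s_l=\int\varphi_l^2d\langle M\rangle$ and*

$$y_l=\theta_l+\xi_l+r_l,\qquad l\le N,$$

*where the $r_l$ are arbitrary random variables with $\rho=\mathbb E|r|^2<\infty$. Extend weights by $0$ beyond $N$, and put $\mathsf R(\lambda)=\sum_l[(1-\lambda_l)^2\theta_l^2+\lambda_l^2\mathbb E\widehat s_l]$. For every $\lambda\in\Lambda$, a minimizer $\widehat\lambda$ of (6) satisfies*

$$\mathbb E\sum_l(\widehat\lambda_ly_l-\theta_l)^2\le\big(\sqrt{\mathsf R(\lambda)}+\sqrt\rho\big)^2+2\delta\sum_l\lambda_l(1-\lambda_l)\mathbb Ey_l^2+\frac C\delta\Big(\frac1N+\rho\Big),$$

*where $C$ depends only on $B$.*

**Proof.** *Step 1: reduction to intervals.* Let $\ell(\lambda)=\sum_l(\lambda_ly_l-\theta_l)^2$ and $d_l=y_l(\xi_l+r_l)-\widehat s_l$. Up to a term free of $\lambda$,

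$$\ell(\lambda)=\mathrm{Cr}(\lambda)+2\sum_l\lambda_ld_l-\delta\sum_l\lambda_l(1-\lambda_l)y_l^2 .$$

The quadratic part of $\mathrm{Cr}$ is $(1-\delta)\sum_l\lambda_l^2y_l^2$, and $1-\delta\ge\delta$. Minimality on the convex set $\Lambda$ thus gives $\mathrm{Cr}(\widehat\lambda)\le\mathrm{Cr}(\lambda)-\delta\sum_l(\widehat\lambda_l-\lambda_l)^2y_l^2$. Consequently

$$\ell(\widehat\lambda)\le\ell(\lambda)+2\delta\sum_l\lambda_l(1-\lambda_l)y_l^2+D(\widehat\lambda,\lambda),$$

where

$$D(\mu,\lambda)=2\sum_l(\mu_l-\lambda_l)d_l-\delta\sum_l(\mu_l+\lambda_l-2\mu_l\lambda_l)y_l^2 .$$

By Minkowski's inequality, $\mathbb E\ell(\lambda)\le(\sqrt{\mathsf R(\lambda)}+\sqrt\rho)^2$.

The function $D$ is affine in each argument, and the vertices of $\Lambda$ are the vectors $(\mathbf 1_{l\le m})_l$, $0\le m\le N$. It therefore suffices to show, for each fixed $m$, that

$$\mathbb E\max_ID_I\le\frac C\delta\Big(\frac1N+\rho\Big),\qquad D_I=2\Big|\sum_{l\in I}d_l\Big|-\delta\sum_{l\in I}y_l^2. \tag{12}$$

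Here $I$ runs over the integer intervals $(m,m']$ and $(m',m]$ in $\{1,\dots,N\}$, including the empty one.

Put $A_I=\sum_I\theta_l\xi_l$ and $Q_I=\sum_I(\xi_l^2-\widehat s_l)$. We have

$$d_l=\theta_l\xi_l+\xi_l^2-\widehat s_l+r_l(\theta_l+2\xi_l)+r_l^2,$$

$$2|r_l(\theta_l+2\xi_l)|\le\tfrac\delta4(\theta_l^2+\xi_l^2)+\tfrac{20}\delta r_l^2,\qquad y_l^2\ge\tfrac12(\theta_l+\xi_l)^2-r_l^2 .$$

These give

$$D_I\le3|A_I|+3|Q_I|-\frac\delta4\sum_I(\theta_l^2+\widehat s_l)+\frac{22}\delta|r|^2 .$$

Introduce the deterministic weights

$$\omega_l=\theta_l^2+\frac1N\int\varphi_l^2\,\underline v+\frac1{N^2},\qquad\omega_I=\sum_I\omega_l .$$

Then $\sum_I(\theta_l^2+\widehat s_l)\ge\omega_I-N^{-1}-\Xi$, where $\Xi=N^{-1}\sum_{l\le N}\int\varphi_l^2(\underline v-v_N)_+$. By (11), $\mathbb E\Xi\le B/N$. So (12) follows from

$$\mathbb E\max_I\big(3|Y_I|-\delta\omega_I/8\big)_+\le\frac C{\delta N}\qquad\text{for }Y\in\{A,Q\}. \tag{13}$$

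*Step 2: fourth moments.* For predictable $h$ and $p\ge2$, the BDG and Minkowski inequalities give

$$\Big\|\int h\,dM\Big\|_p^2\le\frac{C_p}N\int\|h(t)^2v_N(t)\|_{p/2}\,dt. \tag{14}$$

Hence $\|A_I\|_4^2\le C\omega_I/N$.

Let $k_I(s,t)=\sum_I\varphi_l(s)\varphi_l(t)$. By Itô's formula, $Q_I=2\int U\,dM$ with $U(t)=\int_0^tk_I(s,t)\,dM(s)$. Apply (14) with $p=4$, then $\|U^2v_N\|_2\le\|U\|_8^2\|v_N\|_4$, then (14) with $p=8$. This yields

$$\|Q_I\|_4^2\le\frac C{N^2}\iint k_I^2\,\|v_N(s)\|_4\|v_N(t)\|_4\,ds\,dt\le\frac C{N^2}\iint k_I^2\Big(\underline v(s)+\underline v(t)+\frac1N\Big)ds\,dt .$$

Since $\int k_I(s,t)^2ds=\sum_I\varphi_l(t)^2$, the right side is at most $C\omega_I/N$. Thus $\mathbb EY_I^4\le C(\omega_I/N)^2$ for every integer interval.

*Step 3: slicing.* The maximal inequality of Section 7.1, applied on each side of $m$, gives $\mathbb E\max_{\omega_I\le x}Y_I^4\le C(x/N)^2$. Let $x_s=2^s/(\delta^2N)$. The intervals with $\omega_I\le x_0$ contribute at most $C(x_0/N)^{1/2}=C/(\delta N)$ to (13). Since $(z-b)_+\le z^4/b^3$ for $z,b>0$, those with $x_{s-1}<\omega_I\le x_s$ contribute at most

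$$C\frac{(x_s/N)^2}{(\delta x_s)^3}=\frac{C2^{-s}}{\delta N}.$$

Summing over $s\ge1$ proves (13). □

### 6.3. Proofs of Theorem 1 and Corollary 1

The matrix $G(t)$ is continuous in $t$ and invertible by [A2], so Lemma 1 applies. By (5), Lemma 2 applies with $\theta_l=\langle\alpha_j,\varphi_l\rangle$ and $r_l=\langle(\chi_N-1)\alpha_j,\varphi_l\rangle$. Bessel's inequality gives $\rho\le CN^{-2}$.

Take $\lambda_l=\mathbf 1_{l\le m}$, so that $\lambda_l(1-\lambda_l)=0$. Since $m\le N$ and $|\mathbb Ev_N-v|\le C/N$, the quantity $\mathsf R(\lambda)$ differs from the bracket in (7) by at most $C/N$. It is also bounded, so $\sqrt{\mathsf R(\lambda)\rho}\le C/N$. This proves (7).

For the corollary, $\|\cdot\|_S$ and $\|\cdot\|$ are equivalent under [A2]. Summing (7) over $j$ therefore gives the bound for both of these norms.

Next, $\|\mathbf h\|_N^2\le\Theta\|\mathbf h\|^2$ with $\Theta=N^{-1}\sum_i\sup_t|\mathbf g(X_i(t))|^2$, and

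$$\mathbb E(\Theta-\mathbb E\Theta-1)_+^2\le\mathbb E(\Theta-\mathbb E\Theta)^4\le CN^{-2}.$$

Also $\mathbb E\|\widehat{\mathbf a}-\mathbf a\|^4\le C$, because $\|\widehat\alpha_j\|^2\le\sum_{l\le N}y_l^2$ and $\|\xi_l\|_4^2\le C/N$. By Cauchy–Schwarz,

$$\mathbb E\|\widehat{\mathbf a}-\mathbf a\|_N^2\le(\mathbb E\Theta+1)\,\mathbb E\|\widehat{\mathbf a}-\mathbf a\|^2+C/N.\qquad\square$$

### 6.4. Proof of Theorem 2

Write $\beta=\beta_j$, $R=R_j$ and $V=V(\mathbf a)$. The class $\mathcal W$ is bounded in $\mathbb L^2$. By Proposition 1, $V\asymp1$ on $\mathcal W$, and the constants of Lemma 1 and Theorem 1 are uniform on $\mathcal W$.

Define the real number $m$ by $m^{2\beta+1}=(\beta+1)(2\beta+1)RN/(\beta V)$. A direct computation gives

$$Rm^{-2\beta}+\frac{Vm}N\int_0^1(1-x^\beta)^2dx=\frac\beta{\beta+1}\frac{Vm}N=\mathsf C(\beta,R)\Big(\frac VN\Big)^{\frac{2\beta}{2\beta+1}}. \tag{15}$$

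Fix $\varepsilon\in(0,1/2)$. Constants below may depend on $\varepsilon$.

#### 6.4.1. Upper bound

Lemma 1 applies to $\mathbf g_J$, with $G=H=\mathcal I^J_{\mathbf a}$, so that $\int v=V$. We are in the setting of Lemma 2, where the $r_l$ are the coefficients of

$$(\chi_N-1)\alpha_j+\sum_{k\notin J}p_{N,k}(\alpha_k-\widehat\alpha_k).$$

Each $p_{N,k}$ is within $O_*(N^{-1/2})$ of a bounded deterministic function. Hence $(p_{N,k}^2-C)_+=O_*(N^{-s})$ for all $s$, if $C$ is large enough. Moreover $\|\widehat\alpha_k(t)\|_4\le CN$, since the basis is bounded. It follows that

$$\rho\le C\sum_{k\notin J}\mathbb E\|\widehat\alpha_k-\alpha_k\|^2+C/N .$$

Since $\beta_k>\beta$ for $k\notin J$, Theorem 1 gives $(\rho+1/N)\log N=o(m/N)$.

Take $\lambda_l=1$ for $l\le\varepsilon m$, and $\lambda_l=(1-(l/m)^\beta)_+$ otherwise. For large $N$, the polynomial $\alpha_j^0$ has no coefficient beyond $\varepsilon m$. So $\sum_l(1-\lambda_l)^2\theta_l^2\le Rm^{-2\beta}$.

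For $l\ge2$, $\int\varphi_l^2v-V=\int v(t)\cos(2\pi(l-1)t)\,dt$. Bessel's inequality and Lemma 1 then give $\sum_{l\le m}|N\mathbb E\widehat s_l-V|\le C\sqrt m$. Thus $\mathsf R(\lambda)$ is at most the left side of (15) plus $\varepsilon Vm/N+o(m/N)$. Finally,

$$\delta\sum_l\lambda_l(1-\lambda_l)\mathbb Ey_l^2\le C\delta\big(R(\varepsilon m)^{-2\beta}+m/N+\rho\big)=o(m/N).$$

All these bounds are uniform on $\mathcal W$. Apply Lemma 2 and let $\varepsilon\to0$ to get $\limsup_N\mathcal R_N(\widehat\alpha_j^J)\le\mathsf C(\beta,R)$.

#### 6.4.2. Lower bound

Now $v$, $V$ and $m$ are computed at $\mathbf a^0$. The continuous vector function $\mathbf z_*=v^{-1/2}(\mathcal I^J_{\mathbf a^0})^{-1}\mathbf e_j$, extended by zeros outside $J$, satisfies $\mathbf z_*^T\mathcal I_{\mathbf a^0}\mathbf z_*=1$ and $(z_*^{(j)})^2=v$. By uniform approximation and rescaling, there is a vector $\mathbf z$ of cosine polynomials, of some degree $D$ and zero outside $J$, such that

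$$\mathbf z^T\mathcal I_{\mathbf a^0}\mathbf z\le1+\varepsilon,\qquad\|z^{(j)}\|^2=V .$$

For $l>D+1$, we have $\|z^{(j)}\varphi_l\|^2=V$, and each $z^{(k)}\varphi_l$ is a combination of the $\varphi_{l'}$ with $|l'-l|\le D$.

Let the $\zeta_l$ be i.i.d. with a symmetric, compactly supported $C^1$ density, variance at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$. A smoothly truncated Gaussian will do, since $(1-\varepsilon)^{-1}<1+2\varepsilon$. Use the prior

$$\mathbf a^\vartheta=\mathbf a^0+\mathbf zf,\qquad f=\sum_{\varepsilon m<l<m}\vartheta_l\varphi_l,\qquad\vartheta_l=\tau_l\zeta_l,\qquad\tau_l^2=\frac{(m/l)^\beta-1}N .$$

*The prior concentrates on $\mathcal W$.* We have $|\vartheta_l|\le CN^{-1/2}$. For $k\in J\setminus\{j\}$, this gives $|z^{(k)}f|_{\beta_k}^2\le Cm^{2\beta_k+1}/N\to0$. For $k=j$,

$$\mathbb E|z^{(j)}f|_\beta^2\le(1-\varepsilon)V\sum_l\tau_l^2(l+D)^{2\beta}\le(1-\varepsilon)R+o(1).$$

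The variable $|z^{(j)}f|_\beta^2$ is a sum of $O(m)$ terms that are $2D$-dependent and bounded by $Cm^{2\beta}/N=O(1/m)$. Its variance tends to $0$, so $\mathbb P(\mathbf a^\vartheta\in\mathcal W)\to1$.

*The Bayes risk.* Uniformly in $\vartheta$, $\|\mathbf a^\vartheta-\mathbf a^0\|^2\le Cm/N\to0$. By (4) for one path and Pinsker's inequality, the corresponding one-path laws approach each other in total variation. With (3), this gives $\sup_t|\mathcal I_{\mathbf a^\vartheta}-\mathcal I_{\mathbf a^0}|\to0$ and $V(\mathbf a^\vartheta)\to V$, uniformly in $\vartheta$.

The log-likelihood is quadratic in $\vartheta$, and the score is a centred, square integrable stochastic integral. The information matrix is $\big(N\int\varphi_l\varphi_{l'}\,\mathbf z^T\mathcal I_{\mathbf a^\vartheta}\mathbf z\big)_{l,l'}$, which is at most $(1+2\varepsilon)N\,\mathrm{Id}$ for large $N$. Apply the van Trees inequality to $z^{(j)}(t)f(t)$ and integrate in $t$. Every estimator of $\alpha_j$ has Bayes risk at least

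$$\frac1{1+2\varepsilon}\sum_l\frac{\|z^{(j)}\varphi_l\|^2}{N+\tau_l^{-2}}=\frac V{(1+2\varepsilon)N}\sum_{\varepsilon m<l<m}\Big(1-\frac{l^\beta}{m^\beta}\Big)\ge\frac{Vm}{(1+2\varepsilon)N}\Big(\frac\beta{\beta+1}-\varepsilon-o(1)\Big).$$

All the $\alpha_j^\vartheta$ lie in a ball of radius $C\sqrt{m/N}$ around $\alpha^0_j$. Projecting an estimator on this ball reduces its loss and bounds it by $Cm/N$. The event $\{\mathbf a^\vartheta\notin\mathcal W\}$ then contributes $o(m/N)$ to the Bayes risk. Use (15) and let $\varepsilon\to0$ to conclude. □

### 6.5. Proof of Theorem 3

For $\beta>0$ and an integer $\nu\ge0$, put $m_n=(N2^{-n(2\beta+1+\nu)})^{1/(2\beta+1)}$. Let $n^*$ be the last $n$ with $m_n\ge1$. Then

$$\sum_{n\le n^*}\frac{m_n2^{n\nu}}N=N^{-\frac{2\beta}{2\beta+1}}\sum_{n\le n^*}2^{\,n\frac{2\beta(\nu-1)-1}{2\beta+1}}\asymp\psi_N(\beta,\nu). \tag{16}$$

#### 6.5.1. Estimation of one function $b_k$

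Write $b=b_k$ and $\nu=\nu_k$. Suppose that $\|\mathbf a\|\le\sqrt KL$ and $b\in\Sigma(\beta,CL)$ with $\beta\le d$. Put $\theta_{n,l}=\langle T_nb,\varphi_{n,l}\rangle_{\mathbb L^2(\Delta_n)}$.

*Expansion.* As polynomials, $\sum_{l\le d}\theta_{n,l}\varphi_{n,l}=P_nb-P_{n-1}b$. On $\Delta_n$, $\sum_{l>d}\theta_{n,l}\varphi_{n,l}=b-P_nb$. Telescoping on each $\Delta_n$ gives $b=\sum_{n,l}\theta_{n,l}e_{n,l}$.

For $\mu\ge0$ and any square summable array $x$,

$$\int_0^1t^\mu\Big(\sum_{n,l}x_{n,l}e_{n,l}\Big)^2dt\le C\sum_{n,l}2^{-n\mu}x_{n,l}^2. \tag{17}$$

Indeed, the $e_{n,l}$ with $l>d$ are orthonormal and supported in $\Delta_n$. For $l\le d$, we have $t^{\mu/2}|e_{n,l}|\le C2^{-n\mu/2}\,2^{n/2}\mathbf 1_{(0,2^{-n}]}$. The functions $2^{n/2}\mathbf 1_{(0,2^{-n}]}$ have Gram matrix $(2^{-|n-n'|/2})$, which is bounded on $\ell^2$.

*Approximation.* For all $m\ge0$,

$$\sum_{l>m}\theta_{n,l}^2\le C2^{-n(2\beta+1)}(1+m)^{-2\beta}. \tag{18}$$

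For $m\ge d$, the left side is the squared distance in $\mathbb L^2(\Delta_n)$ from $b$ to the polynomials of degree less than $m$, and Jackson's theorem applies. For $m<d$ and $n\ge1$, subtract from $b$ its Taylor polynomial at $0$, which $T_n$ annihilates. For $m<d$ and $n=0$, the bound is immediate.

*Noise.* By (8), $y_{n,l}=\theta_{n,l}+r_{n,l}+\xi_{n,l}$, where $\xi_{n,l}=\int T_n^*\varphi_{n,l}\,dM_k$ and the $r_{n,l}$ are the coefficients of $T_n((\chi-1)b)$. Proposition 1 and a fourth moment bound give $\mathbb P(\chi(t)=0)\le CN^{-2}$, so $\mathbb E|r_n|^2\le CN^{-2}$.

For a finitely supported $x$, the variable $\sum_lx_l\xi_{n,l}$ is a stochastic integral with bracket at most $\epsilon_n^2|x|^2$. Hence $\mathbb E\exp(\sum_lx_l\xi_{n,l})\le\exp(\epsilon_n^2|x|^2/2)$. Integrating over $x\sim\mathcal N(0,(2\epsilon_n^2)^{-1}\mathrm{Id}_m)$ yields

$$\mathbb E\exp\Big(\frac1{4\epsilon_n^2}\sum_{l\le m}\xi_{n,l}^2\Big)\le2^{m/2}. \tag{19}$$

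*Known $\beta$.* Replace $\widehat m_n$ by $\lfloor m_n\rfloor$. By (18), the expected squared error of the coefficients at level $n$ is at most $Cm_n2^{n\nu}/N$ for $n\le n^*$. It is at most $C2^{-n(2\beta+1)}$ for $n>n^*$, and the sum of these terms is of the order of the last term of (16). By (17), the risk is at most $C\psi_N(\beta,\nu)$.

*Unknown $\beta$.* Fix $n\le\log_2N$ and omit it from the notation. Let $\check\theta=(y_l\mathbf 1_{l\le\widehat m})$ and $\theta^m=(\theta_l\mathbf 1_{l\le m})$. The definition of $\widehat m$ gives, for $m\le N$,

$$|\check\theta-\theta|^2\le|\theta^m-\theta|^2+2\langle\check\theta-\theta^m,\xi+r\rangle+\mathrm{pen}(m)-\mathrm{pen}(\widehat m).$$

The term $2\langle\check\theta-\theta^m,\xi+r\rangle$ is at most $\frac14|\check\theta-\theta^m|^2+8\sum_{l\le m\vee\widehat m}\xi_l^2+8|r|^2$. Therefore

$$\tfrac12|\check\theta-\theta|^2\le\tfrac32|\theta^m-\theta|^2+2\,\mathrm{pen}(m)+8|r|^2+\sum_{m'\ge1}\Big(8\sum_{l\le m'}\xi_l^2-\mathrm{pen}(m')\Big)_+ .$$

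By (19) and $x_+\le e^x$, the last sum has expectation at most

$$32\epsilon_n^2\sum_{m'\ge1}2^{m'/2}e^{-m'-(\nu+1)n}\le C2^{-n}/N .$$

Let $n^\circ\le n^*$ be the last $n$ with $2^{n(2\beta+1+\nu)}\le N/\log N$. Choose $m=\lfloor m_n\rfloor$ for $n\le n^\circ$, and $m=0$ otherwise. By (17) and (18),

$$\mathbb E\int_0^1t^\mu(\check b-b)^2\le C\sum_{n\le n^\circ}\frac{(m_n+n)2^{n(\nu-\mu)}}N+C\sum_{n>n^\circ}2^{-n(2\beta+1+\mu)}+\frac CN .$$

For $\mu=0$, the right side is at most

$$C\Big[\psi_N(\beta,\nu)+\Big(\frac{\log N}N\Big)^{\frac{2\beta+1}{2\beta+1+\nu}}+\frac{\log^2N}N\Big]\le C\widetilde\psi_N(\beta,\nu).$$

For $\mu=\nu$, it is at most $CN^{-2\beta/(2\beta+1)}$.

#### 6.5.2. Upper bounds

The matrix with columns $\mathbf u_k$ is upper triangular with unit diagonal, and so is its inverse. Thus $b_k$ is a linear combination of $\alpha_k,\dots,\alpha_K$.

For (i) and (ii), number the coefficients so that $\beta_1\le\dots\le\beta_K$, and take $d\ge\beta_K$. Then $b_k\in\Sigma(\beta_k,CL)$ and $\beta(\mathbf u_k)=\beta_k$. Since $\alpha_j=\sum_ku_k^{(j)}b_k$, Section 6.5.1 bounds the risk by

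$$C\max_{k:\,u_k^{(j)}\ne0}\psi_N\big(\beta(\mathbf u_k),\nu(\mathbf u_k)\big)$$

when $\boldsymbol\beta$ is known. For $\check\alpha_j$, the same bound holds with $\widetilde\psi_N$.

For (iii), note that $b_K=\alpha_K$, $\check b_K=\check\alpha_K$ and $\nu_K=\nu_K^*$.

For (iv), every $b_k$ belongs to $\Sigma(\beta,CL)$. Proposition 1 gives $\|\check{\mathbf a}-\mathbf a\|_S^2\le C\sum_k\int t^{\nu_k}(\check b_k-b_k)^2$, and we use the bound for $\mu=\nu_k$.

#### 6.5.3. Lower bound

Fix $\mathbf u$ with $u^{(j)}\ne0$, and let $\beta=\beta(\mathbf u)$ and $\nu=\nu(\mathbf u)$. Let $\phi\ne0$ be smooth with compact support in $(0,1)$. For $n\le n^*$, divide $\Delta_n$ into $\lfloor m_n\rfloor$ intervals of length $h_n$, so that $h_n^{2\beta+1}\asymp2^{n\nu}/N$. On each such interval, with left end $t_0$, place the bump $c_1h_n^\beta\phi((t-t_0)/h_n)$.

Consider $\mathbf a=\mathbf uf$, where $f$ is the sum of any subset of the bumps. The supports are disjoint, so $f$ has $\beta$-Hölder norm at most $Cc_1$. Since $\beta_k\le\beta$ whenever $u^{(k)}\ne0$, we have $\mathbf a\in\Sigma_{\boldsymbol\beta}$ for small $c_1$.

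By [A3] and Proposition 1, $\mathbf u^T\mathcal I_{\mathbf a}(t)\mathbf u\le Ct^\nu$. By (4), adding or removing a bump of level $n$ gives a divergence at most $Cc_1^2Nh_n^{2\beta+1}2^{-n\nu}\le Cc_1^2$. This is at most $1/2$ for small $c_1$. Assouad's lemma and (16) bound the minimax risk below by

$$c\sum_{n\le n^*}\lfloor m_n\rfloor h_n^{2\beta+1}\asymp\psi_N(\beta,\nu).$$

The pair $(\beta(\mathbf u),\nu(\mathbf u))$ takes finitely many values, so (9) follows. Comparison with Section 6.5.2 shows that the vectors $\mathbf u_k$ suffice. □

### 6.6. Proof of Proposition 2

We use a two-point argument in the manner of Lepski (1990). Let $\nu=\nu(\mathbf u)$ and

$$f_N(t)=c_1h^\beta\phi(t/h),\qquad h=(\log N/N)^{1/(2\beta+1+\nu)}.$$

For both pairs, $\mathbf a^1-\mathbf a^0=\mathbf uf_N$, $\alpha_j^0=0$ and $\|\alpha_j^1\|^2\asymp(\log N/N)^\gamma$. For small $c_1$, the Hölder constraints hold and, as in Section 6.5.3,

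$$\mathrm{KL}(\mathbb P_{\mathbf a^1},\mathbb P_{\mathbf a^0})\le Cc_1^2\log N\le(\varepsilon/4)\log N.$$

Let $A=\{\|T\|\ge\|\alpha_j^1\|/2\}$. For large $N$, Markov's inequality gives $\mathbb P_{\mathbf a^0}(A)\le N^{-\varepsilon}$, and then (20) gives $\mathbb P_{\mathbf a^1}(A)\le1/2$. Outside $A$, we have $\|T-\alpha_j^1\|\ge\|\alpha_j^1\|/2$. □

## 7. Appendix

### 7.1. Tools for the upper bounds

**Maximal inequality** (Móricz (1976), Theorem 1). Let $Y_1,\dots,Y_n$ be random variables and let $\omega_l\ge0$. Suppose that $\mathbb E(\sum_IY_l)^4\le(\sum_I\omega_l)^2$ for every integer interval $I$. Then $\mathbb E\max_{p\le n}(\sum_{l\le p}Y_l)^4\le C(\sum_{l\le n}\omega_l)^2$, with $C$ universal.

**Jackson's theorem** (DeVore and Lorentz (1993), Chapter 7). Let $f\in\Sigma(\beta,L)$, let $\Delta\subset[0,1]$ be an interval, and let $m\ge\lceil\beta\rceil$. There is a polynomial of degree less than $m$ within $C_\beta L(|\Delta|/m)^\beta$ of $f$, uniformly on $\Delta$.

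### 7.2. Changes of measure and tools for the lower bounds

**Girsanov's theorem** (Liptser and Shiryaev (2001), Chapter 7). Let $\sigma$ and the initial law satisfy [A1] and [A3]. Two continuous drifts, Lipschitz in $x$ uniformly in $t$, give equivalent path laws on $[0,1]$, with the usual exponential likelihood ratio.

**Entropy inequality.** For any event $A$, data processing applied to $\mathbf 1_A$ gives

$$P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P,Q)+\log2. \tag{20}$$

**Van Trees inequality** (Gill and Levit (1995)). Consider a regular parametric model with information matrix $\mathcal J(\vartheta)$. Let the prior have a compactly supported $C^1$ density with finite information matrix $\mathcal J_\pi$. Then, for every vector $x$ and every estimator $T$,

$$\mathbb E(T-x^T\vartheta)^2\ge x^T\big(\mathbb E\mathcal J(\vartheta)+\mathcal J_\pi\big)^{-1}x.$$

**Assouad's lemma** (Tsybakov (2009), Section 2.7, applied coordinatewise). Let $f_1,\dots,f_p$ be orthogonal functions. Let $(P_\omega)_{\omega\in\{0,1\}^p}$ be laws whose divergence is at most $1/2$ whenever the indices differ in one coordinate. Then

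$$\inf_T\max_\omega\mathbb E_\omega\Big\|T-\sum_s\omega_sf_s\Big\|^2\ge\frac1{16}\sum_s\|f_s\|^2 .$$
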